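# Smallest Lossless Coefficient Sets for Scoring Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring system is a linear classifier whose coefficients come from a finite list of values fixed before training. Ustun and Rudin showed that about $\sqrt P/\gamma$ consecutive integers suffice to match the training accuracy of any linear classifier with $P$ features and normalized margin above $\gamma$. We determine how much shorter the list can be when it may contain arbitrary real numbers. For $e^{-P^2}\le\gamma\le 1/2$, the shortest list has
$$\Theta\Big(\gamma^{-1+1/P}\,\ln\Big(2+\frac{P}{\ln(1/\gamma)}\Big)\Big)$$
values, and we find the exact leading constant when $P/\ln(1/\gamma)\to\infty$. For binary features with no margin assumption, we show that arbitrary values give almost no advantage over the integers. Any list that serves every separable dataset has at least $P^{P/2}2^{-O(P)}$ values, although counting classifiers gives a lower bound of only about $2^P$. This extends the lower bounds of Håstad and of Alon and Vũ from integer ranges to all sets of real numbers.

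## 1 Introduction

*Scoring systems* assign points to each feature and compare the total with a threshold. In the SLIM framework of Ustun and Rudin (2016), the user first lists the values that each coefficient may take, and an integer program then searches among them. The size of these lists matters. The generalization bound for SLIM depends on the number of permitted coefficient vectors, and the personalized version of SLIM uses one binary variable for each permitted value of each coefficient.

The lists must also be long enough to preserve accuracy. Theorem 1 of Ustun and Rudin shows that $\{-\Lambda,\dots,\Lambda\}$ loses no training accuracy against a real classifier with normalized margin above $\gamma$, provided $\Lambda\ge\sqrt P/(2\gamma)$. Their framework allows other lists, however. Lower bounds on the magnitude of integer coefficients do not apply to these, because a short list can contain very large and very small numbers.

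We study the shortest list that gives such a guarantee, and obtain three results.

- **With a margin.** We find the optimal number of values up to a constant factor for $e^{-P^2}\le\gamma\le1/2$. For $\gamma\le 1/2$, we find it up to a factor $1+o(1)$ when $P/\ln(1/\gamma)\to\infty$. For fixed $\gamma$, the factor $\sqrt P$ can be reduced to $\ln P$ and no further.
- **With binary features and no margin.** The best list of real numbers for $P$ features is at least as long as the integer range $\Lambda$ needed for $P-O(\sqrt P\ln P)$ features. This holds even if each feature has its own list and datasets have at most $10P$ examples.
- **A construction.** Behind the second result is a family of small binary datasets that force prescribed ratios between coefficients, to nearly $\frac12P\log_2P$ bits.

Section 2 defines the guarantees. Section 3 states the bounds under a margin assumption, and Section 4 treats binary features. Appendix A contains the proofs.

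### 1.1 Related Work

**Integer coefficients.** Chi and Birbil (2026) give a discretization bound for integer scoring systems that maximize net benefit. For binary features, the integer range needed in the worst case is $P^{P/2}2^{-O(P)}$. The upper bound is due to Muroga et al. (1961). Håstad (1994) proved the lower bound when $P$ is a power of two, and Alon and Vũ (1997) proved it for all $P$.

For arbitrary real values, the only earlier lower bound we know comes from counting. There are $2^{(1-o(1))P^2}$ threshold functions (Zuev, 1989), so $2^{(1-o(1))P}$ values are needed.

Freixas and Kurz (2014) realize any coprime pair $a,b$ as minimum integer weights using $a+b$ voters. Our construction uses far fewer features and constrains all real representations. It starts from hyperplanes spanned by binary vectors, as studied by Babai et al. (2010), and uses the lattice rounding step of Babai (1986).

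**Quantization.** Geometrically spaced values are classical (Gray and Neuhoff, 1998). Their use to replace $\sqrt P$ levels by about $\ln P$ is known from gradient compression (Horváth et al., 2019), so we do not claim the upper bound $O(\gamma^{-1}\ln P)$ as new. Zadeh and Constantinides (2026) study how well a fixed alphabet represents directions. Vectors with equal energy at every scale are a standard hard case for this task, and our lower bound uses a random version of them.

The volume bound $\gamma^{-1+1/P}$ is also standard; see arXiv:2612.31837 for related bounds on quantized networks. Our random thinning argument adapts the approach of Alon et al. (2009) to small sets that contain a translate of every $k$-element set. What is new in Section 3 is the matching of upper and lower bounds jointly in $P$ and $\gamma$, including the leading constant.

## 2 Methodology

A dataset consists of examples $(x_i,y_i)_{i=1}^N$ with $x_i\in\mathbb R^P$ and $y_i\in\{-1,1\}$, where $P\ge2$. A score of zero counts as an error. A *product coefficient set* is $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_P$, where each $\mathcal L_j\subset\mathbb R$ is finite and nonempty. Its *average size* is $\bar K=\frac1P\sum_j|\mathcal L_j|$, which is at least $|\mathcal L|^{1/P}$. The set $\mathcal L$ is always chosen before the data.

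### 2.1 Classifiers with a Margin

As in Theorem 1 of Ustun and Rudin, scores here have the form $\lambda^Tx$. The *normalized margin* of a baseline classifier $\rho$ is
$$\frac{\min_i|\rho^Tx_i|}{\|\rho\|_2\,\max_i\|x_i\|_2}.$$
We call $\mathcal L$ *lossless at margin $\gamma$* if, for every dataset and every $\rho$ with normalized margin above $\gamma$, some $\lambda\in\mathcal L$ makes no more errors than $\rho$. Let $K(P,\gamma)$ be the smallest size of a set $A\subset\mathbb R$ for which $A^P$ is lossless at margin $\gamma$.

**Lemma 1 (Covering Condition).** *Let $0<\gamma<1$. A finite set $\mathcal L$ is lossless at margin $\gamma$ if and only if, for every unit vector $\rho$, there are $\lambda\in\mathcal L$ and $t>0$ with $\|\rho-t\lambda\|_2\le\gamma$. If $\mathcal L$ is not lossless, it fails on a dataset with at most $|\mathcal L|$ examples.*

Our constants involve $\tau(\gamma)$, the positive solution of
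$$\tanh\tau=(1-\gamma^2)\,\tau .$$
As $\gamma\to0$, we have $\tau(\gamma)/\gamma\to\sqrt3$.

### 2.2 Classifiers with Binary Features

For $x_i\in\{0,1\}^P$ we use scores $\lambda_0+\lambda^Tx$ and leave the intercept $\lambda_0\in\mathbb R$ unrestricted. We call $\mathcal L$ *universal* if every linearly separable dataset is classified without error by some $\lambda\in\mathcal L$ and some intercept.

Let $K_{\rm bin}(P)$ be the smallest size of a set $A\subset\mathbb R$ for which $A^P$ is universal. Let $\Lambda(P)$ be the smallest $\Lambda$ for which $\{-\Lambda,\dots,\Lambda\}^P$ is universal. We use the following result of Muroga et al. (1961) and Alon and Vũ (1997):
$$\log_2\Lambda(P)=\tfrac12P\log_2P+O(P).\tag{1}$$

## 3 Bounds under a Margin Assumption

**Theorem 1 (Optimal Resolution Bound).** *Let $P\ge2$, $0<\gamma\le1/2$ and $\ell=\ln(1/\gamma)$.*

*(i) If $\ell\le P^2$, then, with absolute implied constants,*
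$$K(P,\gamma)=\Theta\big(\gamma^{-1+1/P}\ln(2+P/\ell)\big).$$

*(ii) As $P/\ell\to\infty$, uniformly in $\gamma$,*
$$K(P,\gamma)=(1+o(1))\,\frac{\ln(P/\ell)}{2\tau(\gamma)} .$$

*Both lower bounds also hold for the average size of every product set that is lossless at margin $\gamma$.*

The proof is in Appendix A. For small margins, part (ii) gives about $\ln(P/\ell)/(\sqrt{12}\,\gamma)$ values, in place of $\sqrt P/\gamma$.

The logarithm counts orders of magnitude. The energy of a unit vector can be spread over coefficients with sizes between $1/\sqrt P$ and $1$, and each order of magnitude needs about $1/\gamma$ values. At most $\ell$ coefficients exceed $1/\sqrt\ell$. These few can be moved onto a much thinner set of values by rescaling the whole classifier. When $\ell$ exceeds $P$, rescaling helps with every coefficient, which explains the factor $\gamma^{1/P}$.

The datasets in the lower bound can be exponentially large. The next result gives the answer for datasets of limited size.

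**Corollary 1 (Resolution Bound for $N$ Examples).** *Fix $0<\gamma\le1/2$, and require losslessness only on datasets with at most $N$ examples. As $n=\min(P,\ln N)\to\infty$, the smallest possible number of values is $(1+o(1))\ln n/(2\tau(\gamma))$.*

## 4 Bounds for Binary Features

With binary features there are at most $2^{P^2}$ classifiers, so $P$ bits per feature are enough to identify any of them. Integer coefficients can need about $\frac12P\log_2P$ bits each. One might hope that a better choice of values would close this gap, but it does not.

**Theorem 2 (Lower Bound for Arbitrary Coefficient Values).** *There is an absolute constant $C$ with the following property. If $p\ge2$ and $P\ge p+C\sqrt p\ln p$, then every universal product set $\mathcal L\subset\mathbb R^P$ satisfies*
$$|\mathcal L|^{1/P}\ge\Lambda(p).$$
*This remains true if $\mathcal L$ only has to serve datasets with at most $10P$ examples. Consequently,*
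$$\log_2K_{\rm bin}(P)=\tfrac12P\log_2P+O(P).$$

Since $K_{\rm bin}(P)\le2\Lambda(P)+1$, arbitrary real values gain at most a constant factor and $O(\sqrt P\ln P)$ features over consecutive integers.

**Remark 1.** The Occam bound of Ustun and Rudin depends on $\log|\mathcal L|$. By Theorem 2, every universal product set has $\log_2|\mathcal L|\ge(\frac12-o(1))P^2\log_2P$. A set with one vector per classifier has $\log_2|\mathcal L|\le P^2$. Constraining coefficients one at a time therefore costs a factor of order $\log P$ in this quantity. This limits the counting argument, and does not affect bounds based on VC dimension.

Theorem 2 follows from a construction that stores a great deal of information in a few coefficients.

**Theorem 3 (Datasets with Prescribed Coefficient Ratios).** *Let $p,r\ge1$ and $k\ge0$ be integers. Put*
$$n=p+1+3k,\qquad J=\lfloor\log_2n\rfloor+1,\qquad P_0=n+19+3J(r+2).$$
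*There is an integer $W\ge2^k\Lambda(p)$ such that the following holds for all $m_1,\dots,m_r\in\{1,\dots,W\}$. Some separable dataset with $P_0$ binary features and at most $10P_0$ examples forces every error-free real classifier to satisfy $\lambda_{r+1}>0$ and*
$$\Big|\frac{\lambda_i}{\lambda_{r+1}}-\frac{m_i}{W}\Big|<\frac1{2W}\qquad(i=1,\dots,r).$$

The proof is in Appendix A. Each prescribed ratio costs only $O(\log n)$ additional features, yet it carries at least $\log_2\Lambda(p)$ bits.

## 5 Conclusion

Choosing the coefficient values freely improves the discretization bound for SLIM, and Theorem 1 determines by how much for $e^{-P^2}\le\gamma\le1/2$. For binary features without a margin, the integers are already optimal up to a factor $1+o(1)$ in the number of bits.

Our lower bounds concern lists that are fixed in advance and must lose no training accuracy. They do not determine the best list when a constant fraction of additional errors is acceptable.

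## References

N. Alon, B. Bukh and B. Sudakov. Discrete Kakeya-type problems and small bases. *Israel J. Math.* 174, 2009.

N. Alon and V. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 1997.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.

L. Babai, K. A. Hansen, V. Podolskii and X. Sun. Weights of exact threshold functions. *MFCS*, 2010.

W. Chi and Ş. İ. Birbil. Learning an interpretable risk scoring system for maximizing decision net benefit. arXiv:2604.04241, 2026.

J. Freixas and S. Kurz. On minimum integer representations of weighted games. *Math. Social Sci.* 67, 2014.

R. Gray and D. Neuhoff. Quantization. *IEEE Trans. Inform. Theory* 44, 1998.

J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7, 1994.

S. Horváth et al. Natural compression for distributed deep learning. arXiv:1905.10988, 2019.

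*Lower bounds on layerwise calibration error in post-training neural-network weight quantization.* arXiv:2612.31837, 2026.

S. Muroga, I. Toda and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.* 271, 1961.

B. Ustun and C. Rudin. Supersparse linear integer models for optimized medical scoring systems. *Machine Learning* 102, 2016. arXiv:1502.04269.

B. Zadeh and G. Constantinides. Direction-preserving number representations. Preprint, 2026.

Yu. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.* 39, 1989.

## A Proofs of Theorems

Unmarked norms are Euclidean, $e_j$ is a standard basis vector, and $\ln_+=\max(\ln,0)$. The symbol $C_\eta$ denotes a constant that depends only on $\eta$ and may change between lines.

### Proof of Lemma 1 (Covering Condition)

Suppose $\|\rho\|=1$, $\|\rho-t\lambda\|\le\gamma$, and $\rho$ has normalized margin above $\gamma$. Then
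$$|\rho^Tx_i-t\lambda^Tx_i|\le\gamma\|x_i\|<|\rho^Tx_i|,$$
so $\lambda$ and $\rho$ make the same predictions.

Conversely, suppose the condition fails for a unit vector $\rho$. Then $\rho$ is at distance more than $\gamma$ from each closed ray $\{t\lambda:t\ge0\}$ with $\lambda\in\mathcal L$. Let $x_\lambda$ be the unit vector pointing to $\rho$ from the nearest point of this ray. Then $\lambda^Tx_\lambda\le0$, while $\rho^Tx_\lambda$ equals the distance. On the dataset $\{(x_\lambda,+1):\lambda\in\mathcal L\}$, the baseline $\rho$ has no errors and margin above $\gamma$, and every $\lambda\in\mathcal L$ makes an error. ∎

### Proof of Theorem 1 (Optimal Resolution Bound)

Write $\tau=\tau(\gamma)$ and $\delta=\tanh\tau$. Since $\gamma\le1/2$, we have $\tau<1.1$. The inequalities $\tau-\tau^3/3\le\tanh\tau\le\tau-\tau^3/3+2\tau^5/15$ give the first pair of bounds below, and $\delta\ge3\tau/4$ then gives the last:
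$$3\gamma^2\le\tau^2\le6\gamma^2,\qquad \delta^2-\gamma^2\ge\delta^2/3.\tag{2}$$
Direct integration gives
$$\int_{1-\delta}^{1+\delta}\frac{dv}{v}=2\tau,\qquad \int_{1-\delta}^{1+\delta}(1-v)^2\,\frac{dv}{v}=2\tau-2\delta=2\tau\gamma^2.\tag{3}$$

**Step 1: the volume bound.** Let $\mathcal L$ be a lossless product set. By Lemma 1, at most $|\mathcal L|$ caps of angular radius $\arcsin\gamma$ cover the sphere. The substitution $\sin\phi=\gamma\sin\psi$ has $d\phi\le\gamma\,d\psi$, so
$$\int_0^{\arcsin\gamma}\sin^{P-2}\phi\,d\phi\le\gamma^{P-1}\int_0^{\pi/2}\sin^{P-2}\psi\,d\psi .$$
Each cap thus has normalized measure at most $\gamma^{P-1}$, and
$$\bar K\ge|\mathcal L|^{1/P}\ge\gamma^{-1+1/P}.\tag{4}$$

**Step 2: a baseline with energy at every scale.** We show that for each $\eta\in(0,1)$,
$$\bar K\ge\frac{(1-\eta)\ln(P/\ell)-C_\eta}{2\tau}.\tag{5}$$
Let $D$ be a large constant depending on $\eta$, and define $L$ by $P=D\ell e^{2L}$. If $L<1$, then (5) is trivial. Otherwise it suffices to derive a contradiction from $\bar K\le(1-\eta)L/\tau$.

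Draw the coordinates $\rho_j=\pm e^{U_j}$ independently. The sign is uniform, and $U_j$ has density $e^{-2u}/Z$ on $[0,L]$, where $Z\le1/2$. Then $\mu:=\mathbb E\rho_j^2=L/Z\ge2L$. For $s\in\mathbb R$, put
$$g_j(s)=\min\Big(\delta,\ \min_{a\in\mathcal L_j}\Big|1-\frac{e^sa}{\rho_j}\Big|\Big),\qquad X_j(s)=\rho_j^2\big(g_j(s)^2-\gamma^2\big).$$
If $\sum_jX_j(s)>0$ for all $s$, then $\|\rho-t\lambda\|>\gamma\|\rho\|$ for all $t>0$ and $\lambda\in\mathcal L$. This contradicts Lemma 1, so it suffices to show that this event has positive probability.

First fix $s$. We have
$$\delta^2-g_j(s)^2\le\sum_{a\in\mathcal L_j}\big(\delta^2-(1-e^sa/\rho_j)^2\big)_+ .$$
Multiply by $\rho_j^2$ and take expectations. The factor $\rho_j^2$ cancels $e^{-2u}$ in the density, and each $a$ contributes for at most one sign of $\rho_j$. By (3), each $a$ contributes at most $\tau(\delta^2-\gamma^2)/Z$. Therefore
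$$\sum_j\mathbb EX_j(s)\ge P\mu(\delta^2-\gamma^2)\Big(1-\frac{\bar K\tau}{L}\Big)\ge\frac{\eta P\mu\delta^2}{3}.$$
Also $|X_j(s)|\le\delta^2e^{2L}$ and $\mathbb EX_j(s)^2\le\delta^4e^{2L}\mu$. Bernstein's inequality gives
$$\Pr\Big[\sum_jX_j(s)\le\frac{\eta P\mu\delta^2}{6}\Big]\le\exp\Big(-\frac{\eta^2P\mu}{80\,e^{2L}}\Big)\le\exp\Big(-\frac{\eta^2D\ell L}{40}\Big).\tag{6}$$

We now let $s$ vary. A value $a\in\mathcal L_j$ can make $g_j(s)<\delta$ only when $s$ lies in a fixed interval of length $L+2\tau\le4L$. Outside these at most $P\bar K$ intervals, every $X_j(s)$ is positive.

Cover the intervals by a grid with spacing $\eta\delta/50$. The grid has at most $201P\bar KL/(\eta\delta)$ points. Since $\bar K\le L/\gamma$ and $\delta\ge\gamma$, the logarithm of this number is at most $\ln(201D/\eta)+3\ell+4L$. Because $\ell\ge\ln2$ and $L\ge1$, we can choose $D$, depending only on $\eta$, so that the probabilities (6) sum to less than $1/2$ over the grid.

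By Markov's inequality, $\|\rho\|^2\le2P\mu$ with probability at least $1/2$. Hence some $\rho$ satisfies this bound and avoids the event in (6) at every grid point. Each $g_j$ is 2-Lipschitz in $s$, so $g_j^2$ is $4\delta$-Lipschitz. Moving to the nearest grid point changes $\sum_jX_j$ by at most
$$4\delta\cdot\frac{\eta\delta}{50}\cdot2P\mu<\frac{\eta P\mu\delta^2}{6}.$$
The sum is therefore positive for all $s$, which proves (5).

Inequality (5) gives the lower bound in (ii). It also gives the lower bound in (i) when $P/\ell$ exceeds a suitable constant, and (4) covers the remaining case.

**Step 3: a grid that works at many scales.** Fix $\eta\in(0,1/2]$ and put $\gamma'=\gamma/(1+2\eta)$. From here on, $\tau=\tau(\gamma')$ and $\delta=\tanh\tau$. Let $Q=\lceil1/\tau\rceil$ and
$$G=\{i/Q:i\in\mathbb Z,\ |i|<Q\}\cup\{\pm e^{2\tau k}:k=0,1,2,\dots\}.$$
For $B\ge1$,
$$|G\cap[-B,B]|\le\frac{\ln B+6}{\tau},\qquad\sum_{a\in G,\,|a|>B}e^{-a^2/B^2}\le2\sum_{k\ge0}e^{-1-4\tau k}=O(1/\tau).\tag{7}$$

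We round a real number $x$ to $G$ as follows. If $|x|<1$, take the nearest multiple of $1/Q$. If $|x|\ge1$, take the unique $a=\pm e^{2\tau k}$ with $a/x\in[1-\delta,1+\delta)$. It exists and has $k\ge0$ because $e^{2\tau}=(1+\delta)/(1-\delta)$.

Fix a unit vector $\rho$. Let $s$ be uniform on $[0,2\tau Q]$, an interval of length between 2 and 4. Put $t=e^s\sqrt P/\eta$, and let $\lambda(s)$ be the coordinatewise rounding of $t\rho$.

Suppose the second rounding rule were used for all nonzero coordinates, with negative $k$ allowed. Since $s$ runs over whole periods, (3) shows that each would have mean squared relative error $\gamma'^2$. A coordinate rounded by the first rule has error at most $1/(2Q)$. Hence, by (2),
$$\mathbb E\,\|\rho-\lambda(s)/t\|^2\le\gamma'^2+\eta^2\tau^2/4\le(1+\eta)\gamma'^2 .$$

Call $s$ *good* if this squared error is at most $(1+2\eta)\gamma'^2$. By Markov's inequality, the good values have Lebesgue measure at least $\eta$. For good $s$,
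$$\|\rho-\lambda(s)/t\|\le(1+\eta)\gamma',\qquad\|\lambda(s)\|\le T:=110\sqrt P/\eta .$$
In particular, the list $G\cap[-T,T]$ is lossless at margin $\gamma$.

**Step 4: random thinning.** Let $b>0$, $B\ge1$ and $\beta=\min(1,b)$. Form $A\subseteq G\cap[-T,T]$ by keeping every value with $|a|\le b$, and keeping each other value independently with probability $\beta e^{-a^2/B^2}$. For good $s$,
$$\Pr[\lambda(s)\in A^P]\ge\beta^Pe^{-T^2/B^2}.$$

The numbers $x$ that round to a given $a\neq0$ occupy an interval of length at most $3\tau/\min(1,|a|)$ on the scale $\ln|x|$. So, for a given $s$, the values $s'$ for which $\lambda(s')$ and $\lambda(s)$ share a value of magnitude above $b$ have measure at most
$$3\tau P^2/\beta\le8\gamma P^2/\beta .$$
Choosing greedily, we obtain at least $\eta\beta/(8\gamma P^2)$ good values of $s$ for which the events $\lambda(s)\in A^P$ are independent.

Apply this to each point of an $\eta\gamma'$-net of the sphere with at most $(6/(\eta\gamma))^P$ points. Suppose that
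$$\frac{\eta\,\beta^{P+1}e^{-T^2/B^2}}{8\gamma P^2}\ge P\ln\frac{6}{\eta\gamma}+1.\tag{8}$$
Then, with probability at least $1-1/e$, every net point has a good $\lambda(s)\in A^P$. In that case $A^P$ is lossless at margin $(1+2\eta)\gamma'=\gamma$. With probability at least $1/2$, the number of randomly kept values is at most twice its mean. Some $A$ therefore has both properties.

**Step 5: choosing the parameters.** We first show that for all $\gamma\le1/2$,
$$K(P,\gamma)\le\frac{(1+\eta)\ln_+(P/\ell)+C_\eta}{2\tau(\gamma')}.\tag{9}$$
Take $b=B=2T/\sqrt{\min(\ell,P)}$. Then $\beta=1$ and $e^{-T^2/B^2}\ge\gamma^{1/4}$. Condition (8) holds if $P\le\gamma^{-1/5}$ and $\gamma$ is small enough in terms of $\eta$. In that case (7) gives (9).

Otherwise $\ell\le\max(5\ln P,C_\eta)$, which implies $\ln P\le(1+\eta)\ln_+(P/\ell)+C_\eta$. The unthinned list $G\cap[-T,T]$ then gives (9).

The function $\tau(\gamma)/\gamma$ extends to a positive continuous function on $[0,1/2]$. So $\tau(\gamma')/\tau(\gamma)\to1$ uniformly as $\eta\to0$, and (9) completes part (ii).

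For part (i), take $\eta=1/2$ and $b=e^{10}\gamma^{1/P}$. If $b>1$, then $\gamma^{-1}<e^{10}\gamma^{-1+1/P}$, and (9) suffices.

If $b\le1$, take $B=220$, so that $T^2/B^2=P$. Since $\ell\le P^2$, we have $\beta^{P+1}\ge e^{9P}\gamma$. The left side of (8) is then at least $e^{8P}/(16P^2)$, and the right side is at most $P^3+3P+1$. Thus (8) holds, and (7) gives
$$|A|\le2bQ+1+O(b/\tau)=O(\gamma^{-1+1/P}).\qquad∎$$

### Proof of Corollary 1 (Resolution Bound for $N$ Examples)

For the lower bound, we may assume $|A|\le n$. Put $P'=\lfloor n/\ln n\rfloor$. Padding examples with zeros shows that $A^{P'}$ is lossless on datasets with at most $N$ examples. Since $|A|^{P'}\le e^n\le N$, Lemma 1 shows that it is lossless on all datasets. Theorem 1(ii) now applies, and $\ln P'=(1-o(1))\ln n$.

For the upper bound, Theorem 1(ii) suffices if $P\le\ln N$. Otherwise use Step 3 with $t=e^s\sqrt{\ln(4N)}/\eta$. By (3), there is an $s$ for which the coordinates with $|t\rho_j|\ge1$ have total Euclidean rounding error at most $t\gamma'$.

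Round each other coordinate to an adjacent multiple of $1/Q$, independently and without bias. By Hoeffding's inequality, except with probability $1/(2N)$, this changes the score of $x_i$ by at most
$$\frac{\|x_i\|}{Q}\sqrt{\frac{\ln(4N)}{2}}\le2\eta\gamma't\|x_i\| .$$
So some outcome has total score error at most $t\gamma\|x_i\|$ for every $i$, and preserves all predictions.

The values used lie in $G$ and have magnitude at most $110\sqrt{\ln(4N)}/\eta$. By (7), there are at most $(\ln\ln(4N)+C_\eta)/(2\tau(\gamma'))$ such values. Let $n\to\infty$ and then $\eta\to0$. ∎

### Proof of Theorem 2 (Lower Bound for Arbitrary Coefficient Values)

Apply Theorem 3 with $r=\lceil\sqrt p\rceil$ and $k=\lceil r^{-1}\log_2\Lambda(p)\rceil$. Then $W^r\ge\Lambda(p)^{r+1}$. By (1), $k=O(\sqrt p\ln p)$, so $P_0\le p+C\sqrt p\ln p\le P$ for a suitable $C$.

Order the coordinates so that $|\mathcal L_1|\le\dots\le|\mathcal L_P|$, and pad the datasets of Theorem 3 with zero features. For each of the $W^r$ choices of $(m_1,\dots,m_r)$, the set $\mathcal L$ contains an error-free classifier. Its first $r+1$ coefficients determine the choice, because $m_i$ is the integer nearest to $W\lambda_i/\lambda_{r+1}$. Therefore
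$$|\mathcal L|^{(r+1)/P}\ge\prod_{j=1}^{r+1}|\mathcal L_j|\ge W^r\ge\Lambda(p)^{r+1}.$$

For the last assertion, take $p=P-\lceil C\sqrt P\ln P\rceil$ and use (1) together with $K_{\rm bin}(P)\le2\Lambda(P)+1$. ∎

### Proof of Theorem 3 (Datasets with Prescribed Coefficient Ratios)

**Step 1: a binary matrix with a large kernel vector.** We construct $M\in\{0,1\}^{n\times(n+1)}$ of rank $n$ whose kernel is spanned by a coprime integer vector $w$ with $W:=\|w\|_\infty\ge2^k\Lambda(p)$.

Take a separable dataset on $p$ features that needs integer range $\Lambda(p)$, and extend it to a separable labeling of $\{0,1\}^p$. Consider the polyhedron defined by $\nu_0+\nu^Tx\ge0$ for positive $x$ and $\nu_0+\nu^Tx\le-1$ for negative $x$. It is nonempty, and the vectors $(1,x)$ span $\mathbb R^{p+1}$, so it has a vertex $(\nu_0,\nu)$.

Choose $p+1$ linearly independent constraints that are tight at this vertex. Write a row $(1,x,0)$ for each positive one and a row $(1,x,1)$ for each negative one. The resulting matrix has rank $p+1$, and its kernel is spanned by $(\nu_0,\nu,1)$.

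Let $w$ be the positive multiple of this vector with coprime integer entries. Then $(w_1,\dots,w_p)$, with intercept $w_0+1/2$, separates the data. Hence $\|w\|_\infty\ge\Lambda(p)$, which settles $k=0$.

Change the sign of $w$ if necessary so that $w_*=W$ for some coordinate $*$. Append three columns $a,a',b$ and the three rows $e_*+e_a$, $e_*+e_{a'}$ and $e_a+e_{a'}+e_b$. The kernel remains one-dimensional, and $w$ is extended by $(-W,-W,2W)$. Repeating this $k$ times gives the required matrix. We keep the notation $w_*=W$, and write $M_1,\dots,M_n$ for the rows.

**Step 2: short representations of all fractions.** We claim that for each $m\in\{1,\dots,W\}$ there are $c_1,\dots,c_n\in[0,1)$ such that
$$z(m):=\frac mW\,e_*+\sum_{i=1}^nc_iM_i\ \in\ \{0,1,\dots,n\}^{n+1}.\tag{10}$$
Since $w$ is coprime, some integer vector $z'$ has $w^Tz'=m$. The vector $z'-\frac mWe_*$ is orthogonal to $w$, so it is a real combination of the rows. Subtract from $z'$ the same combination with each multiplier replaced by its floor. The result is an integer vector of the form (10), and its entries lie in $[0,n+1)$. This proves the claim. Note that $w^Tz(m)=m$.

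**Step 3: the features.** We define the features together with an integer baseline $\rho$. There are $n+1$ *core* features with weights $2^{J+5}w$, and nine *unit* features with weight 1.

The remaining features form *chains*. Let $z$ be a nonnegative integer vector on the core and unit features, with entries below $2^h$. Write it in binary as
$$z_0=0,\qquad z_l=2z_{l-1}+d_l,\qquad z_h=z,$$
where each $d_l$ is a 0–1 vector. The chain of length $h$ for $z$ has features $a_l,b_l,b_l'$ for $l=1,\dots,h$. Their weights are $-\rho^Tz_l$, $\rho^Tz_l$ and $\rho^Tz_l$. We call $b_h$ the *output* of the chain. The binary vectors
$$e_{a_l}+e_{b_l},\qquad e_{a_l}+e_{b_l'},\qquad e_{a_l}+e_{b_{l-1}}+e_{b_{l-1}'}+d_l\tag{11}$$
all have $\rho$-score zero. For $l=1$, the terms with index $l-1$ are omitted.

Put $m_0=1$. For $i=0,\dots,r$, add a chain of length $J$ for $z(m_i)$, and call its output $o_i$.

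Also add a chain of length $J+3$ for $2^{J+2}$ times the indicator vector of eight unit features, and call its output $o'$. The weights in this chain do not depend on which unit feature is left out. Both $o'$ and $o_0$ have weight $2^{J+5}$.

The total number of features is $(n+1)+9+3J(r+1)+3(J+3)=P_0$.

**Step 4: the examples.** The negative examples are:

- the zero vector and the rows $M_i$;
- the vectors (11) for every chain, using all nine choices of the omitted unit feature in the last chain;
- the vector $e_a+e_{o'}$, where $a$ is the feature $a_J$ in the chain of $o_0$.

There are at most $P_0$ of these, and each has $\rho$-score zero. The positive examples are all vectors obtained from a negative example by switching on one more unit feature. They have $\rho$-score one. The dataset is therefore separable and has at most $10P_0$ examples.

**Step 5: the ratios are forced.** Let $(\lambda_0,\lambda)$ make no errors. Let $u$ be a unit feature with the smallest coefficient, and put $\epsilon=\lambda_u$. Since $e_u$ is positive and the zero vector is negative, $\epsilon>0$.

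Let $x$ be a negative example with $x_u=0$. Comparing $x$ with $e_u$, and the zero vector with $x+e_u$, gives
$$|\lambda^Tx|<\epsilon.\tag{12}$$

Consider a chain for a vector $z$ with $z_u=0$. Let $E_l$ be the larger of $|\lambda_{b_l}-\lambda^Tz_l|$ and $|\lambda_{b_l'}-\lambda^Tz_l|$, with $E_0=0$. Applying (12) to the vectors (11) gives $E_l\le2E_{l-1}+2\epsilon$. Hence
$$|\lambda_{b_h}-\lambda^Tz|<2^{h+1}\epsilon.\tag{13}$$

By (10) and (12), $\lambda^Tz(m)$ differs from $\frac mW\lambda_*$ by less than $n\epsilon$. Since $2^{J+1}\le4n$, (13) gives
$$\Big|\lambda_{o_i}-\frac{m_i}{W}\lambda_*\Big|<5n\epsilon\qquad(i=0,\dots,r).\tag{14}$$

It remains to show that $\epsilon$ is small compared with $\lambda_*/W$. Apply (13) to the last chain, with $u$ as the omitted feature. The other eight unit features have coefficients at least $\epsilon$, so
$$\lambda_{o'}>2^{J+5}\epsilon-2^{J+4}\epsilon\ge16(n+1)\epsilon .$$
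Applying (12) to $e_a+e_{o'}$ and $e_a+e_{o_0}$ gives $\lambda_{o_0}>\lambda_{o'}-2\epsilon$. Now (14) with $i=0$ yields
$$\frac{\lambda_*}{W}>16(n+1)\epsilon-2\epsilon-5n\epsilon>10n\epsilon>0.$$

Dividing (14) by $\lambda_*$ gives $|\lambda_{o_i}/\lambda_*-m_i/W|<1/(2W)$. Renumbering the features so that $o_1,\dots,o_r,*$ come first completes the proof. ∎
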